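\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\newcommand{\pr}{\ensuremath{^{\prime}}}
\newcommand{\id}{\ensuremath{\mathrm{I}}}
\renewcommand{\P}{\ensuremath{\mathbf{P}\!}}
\renewcommand{\sp}{\ensuremath{\mathrm{sp}}}
\newcommand{\dist}{\ensuremath{\mathrm{dist}}}
\newcommand{\rank}{\ensuremath{\mathrm{rank}}}
\newcommand{\mbk}{\ensuremath{\mathbb{K}}}
\newcommand{\bc}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\fC}{{\mathrm{C}}}
\newtheorem{propn}{Proposition}

\begin{document}
\begin{center}
\begin{Large}{\bfseries What Empty Cells Can Cost Type III}\end{Large}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
LaMotte (2017) gave a formula for Type III sums of squares, proved that they test fully estimable ANOVA effects exactly, and conjectured that together they screen all estimable contrasts. This paper determines how much power those properties guarantee. The setting is a fixed number of factors at $a$ levels each, with at most $m$ empty cells and equal replication in the rest. Among designs for which the conjecture holds, consider the least possible ratio of the summed Type III noncentrality parameters to that of the overall $F$-test. In the saturated model, once $m/a$ exceeds a constant, this ratio is of order $(m/a)^{-3}$ for two factors and is $\exp\{-\Theta(m/a)\}$ for three or more. Two-sided bounds are also given for the model with all effects up to any given order.

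For three factors without the three-factor interaction, and $m$ above a constant times $a^2\log a$, designs are constructed in which every effect in the model is tested exactly. Yet against every alternative, the Type III test of one main effect keeps at most a fraction $\exp(-cm/a^2)$ of its balanced noncentrality. That exponent has the best possible order. In the same designs, when the cell means are additive, Type II keeps at least a fraction $1-2m/a^3$.
\end{abstract}

\vspace{.5cm}\noindent{\sc Key Words}: Type III Effects, Empty Cells, Noncentrality, Screening

\section{Introduction}
Type III sums of squares (SSs) date from Goodnight (1976) and SAS (1978). LaMotte (2017) turned the recipe given there into a formula. From it he proved that a Type III SS tests its ANOVA effect exactly whenever the whole effect is estimable, even if some cells are empty. He recommended the Type III table for exploratory work, and he conjectured that the Type III effects form a direct sum containing every estimable contrast.

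Call a design \emph{comprehensive} if that is so. Not every design is. If only the two diagonal cells of a $2\times2$ layout are filled, there is one contrast, and A, B, and AB each get 0 degrees of freedom (df). Such a failure is visible, though, because the dfs do not add up.

Exactness and comprehensiveness say that certain noncentrality parameters (ncps) are not zero. One would like to strengthen them to say that those ncps are not small. The aim here is to find how far that can be done, by proving guarantees and constructing designs that match them.

With two factors the guarantee deteriorates polynomially in the number of empty cells per level. With three or more it deteriorates exponentially, and the dfs give no warning (Proposition \ref{screen}). In a large three-factor layout with 1\% of its cells empty and no three-factor term in the model, an exact Type III test of a main effect can lose all but an exponentially small part of its ncp, in every direction at once (Proposition \ref{exact}).

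LaMotte (2018, 2024) develops the description of what Type III tests; the later paper uses the name Type III*. Langsrud (2003) prefers Type II, partly on grounds of power. I know of no earlier worst-case bounds for Type III in terms of the number of empty cells, but several of the ingredients are known. The two-factor problem concerns the spectral gap of a graph. Its cubic order in the number of vertices, attained by barbell graphs, is due to Landau and Odlyzko (1981); see also Aksoy et al.\ (2018). Zero-one matrices can be very ill-conditioned (Alon and Vu 1997), and line sums of three-way tables can encode arbitrary integer relations (De Loera and Onn 2006). The constructions closest to the one below are chains of doubling devices in simplicial complexes. Newman (2019) packs them onto few vertices to obtain large torsion, and Black and Maxwell (2021) obtain exponential effective resistance. Hadamard's inequality limits such growth, as in Kalai (1983).

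\bigskip\noindent\fbox{\begin{minipage}{.97\textwidth}\hspace{.5cm}Notation and some standard facts are collected in Appendix \ref{notation}.\end{minipage}}

\bigskip There are $f\geq2$ factors at $a\geq2$ levels each. A design is a set $D$ of at least two filled cells. Each has one observation; equal replication only multiplies all ncps by a common factor (see \ref{notation}.\ref{ncp}). Effects are named by subsets $S$ of $\{1,\ldots,f\}$. The dummy-variable matrix of $S$ is $E_S$, its span is $V_S$, and the ANOVA projection is $H_S$.

The \emph{model of order $k$} has $E=(E_S:|S|\leq k)$, where $1\leq k\leq f$. It is \emph{saturated} if $k=f$. The vector of cell means is $\bm\eta\in\sp(E)$, the matrix $\mbk$ restricts a vector to $D$, and $X=\mbk E$. Throughout, $q=\min(k,f-1)$. All constants, including those implied by $O(\cdot)$, depend only on $f$.

\section{The Efficiency of a Type III Table}\label{efficiency}
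Fix a nonempty effect $S$ in the model. Let $X_1=\mbk E_S$, let $X_2$ comprise the columns for effects that properly contain $S$, and let $X_0$ comprise the rest. Let $\sp(N_{01})=\sp(X)\cap\sp(X_0,X_1)^\perp$. LaMotte's formula, which is the definition of Type III used here, is
\[
\bc T_S=\sp(X)\cap\sp(X_0,\,X_2X_2\pr N_{01})^\perp .
\]
With $\P_S$ the orthogonal projection onto $\bc T_S$, the ncp at $\bm\mu=\mbk\bm\eta$ is $\|\P_S\bm\mu\|^2/\sigma^2$. Three properties will be needed.
\begin{itemize}
\item[(T1)] If $X_0\pr\bm w=\bm0$, exactly one $\bm h\in\bc T_S$ has $X_1\pr\bm h=X_1\pr\bm w$, and it satisfies $\|X\pr\bm h\|\leq\|X\pr\bm w\|$.
\item[(T2)] $\P_S\mbk V_S=\bc T_S$, and $\P_S\mbk V_T=\{\bm0\}$ for each effect $T\not\supseteq S$ in the model.
\item[(T3)] $\dim\bc T_S=\rank(X_0,X_1)-\rank(X_0)$, and the sum of the $\bc T_S$ is direct.
\end{itemize}

For (T1), the vectors $\bm h\in\sp(X)$ with $X_0\pr\bm h=\bm0$ and $X_1\pr\bm h=X_1\pr\bm w$ form the coset $\P_X\bm w+\sp(N_{01})$. On it $\|X\pr\bm h\|^2$ has a unique minimizer, characterized by $N_{01}\pr X_2X_2\pr\bm h=\bm0$. In particular, no nonzero member of $\bc T_S$ is orthogonal to $\mbk V_S$. Property (T2) and the dimension formula, which is LaMotte's, follow. Finally, suppose that $\sum\bm h_S=\bm0$ with $\bm h_S\in\bc T_S$, and that $S$ is minimal with $\bm h_S\neq\bm0$. Every other term is orthogonal to $\mbk V_S$, so $\bm h_S$ is too, a contradiction.

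Thus $D$ is comprehensive iff the dfs add to $\rank(X)-1$. Say that $D$ has \emph{full rank} if $\mbk$ is one-to-one on the model of order $q$. Then every effect with $|S|\leq q$ has its usual $(a-1)^{|S|}$ df, and the $f$-factor interaction, if present, loses one df per empty cell. So a full-rank design is comprehensive. If also $k<f$, all effects in the model are estimable, and LaMotte's (2017, Section 5) exactness theorem says that, for $\bm\eta\in\sp(E)$,
\begin{equation}\label{exactness}
\P_S\mbk\bm\eta=\bm0\quad\text{iff}\quad H_S\bm\eta=\bm0 .
\end{equation}

Define the \emph{screening efficiency} of $D$ by
\[
\kappa(D)=\min\Big\{\sum_{1\leq|S|\leq k}\|\P_S\bm\mu\|^2:\ \bm\mu\in\sp(X),\ \bm1\pr\bm\mu=0,\ \|\bm\mu\|=1\Big\}.
\]
It is the least share of the ncp of the overall $F$-test that appears in the whole table. It is 1 if no cell is empty, and it is positive iff $D$ is comprehensive. For $m\leq a^f$, let $\kappa(a,m)$ be its minimum over comprehensive designs with at most $m$ empty cells. Put
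\[
r=m/a^{f-q},
\]
so that $r=m/a$ when $k\geq f-1$.

\begin{propn}\label{screen}
There are positive constants $c_0,c_1,c_2$ such that, whenever $r\geq c_0$,
\[
\begin{array}{lrcccll}
\text{\rm(a)}&c_1r^{-3}&\leq&\kappa(a,m)&\leq&c_2r^{-3}&\text{if }f=2,\\[2pt]
\text{\rm(b)}&e^{-c_2r}&\leq&\kappa(a,m)&\leq&e^{-c_1r}&\text{if }f\geq3,\ k\geq f-1,\\[2pt]
\text{\rm(c)}&a^{-c_2}e^{-c_2r}&\leq&\kappa(a,m)&\leq&a^{-1}e^{-c_1r}&\text{if }f\geq3,\ k\leq f-2.
\end{array}
\]
The upper bounds are met by full-rank designs. The lower bounds hold for all $r\geq0$ with $1+r$ in place of $r$.
\end{propn}

That result concerns the least favorable alternative. The next concerns the most favorable one. Take three factors A, B, and C, and $k=2$. For a full-rank design let
\[
\rho(D)=\max\big\{\|\P_\fC\mbk\bm\eta\|^2:\ \bm\eta\in\sp(E),\ \|H_\fC\bm\eta\|=1\big\}.
\]
This compares the Type III ncp for C with its value $\|H_\fC\bm\eta\|^2/\sigma^2$ in the complete layout.

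\begin{propn}\label{exact}
Let $f=3$ and $k=2$. There are positive constants $c_0,c_1,c_2$ such that the following hold whenever $c_0a^2\log a\leq m\leq a^3$.
\begin{itemize}
\item[\rm(a)] Some full-rank design with at most $m$ empty cells has $\rho(D)\leq e^{-c_1m/a^2}$. In that design, for every additive $\bm\eta$, the Type II ncp for C is at least $(1-2m/a^3)\|H_\fC\bm\eta\|^2/\sigma^2$.
\item[\rm(b)] Every full-rank design with at most $m$ empty cells has $\rho(D)\geq e^{-c_2m/a^2}$.
\end{itemize}
\end{propn}

The upper bounds of Proposition \ref{screen} are proved in Sections \ref{alias} and \ref{chains}, and the lower bounds in Section \ref{guarantee}. Proposition \ref{exact} is proved in Section \ref{main effect}.

\section{Nearly Aliased Effects}\label{alias}
Let $V_{<S}$ be the sum of the $V_T$ over proper subsets $T$ of $S$.

\begin{propn}\label{near}
If $\bm v\in\mbk V_S$ and $\bm v\notin\mbk V_{<S}$, then
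\[
\kappa(D)\leq\dist(\bm v,\sp(X_0))^2\big/\dist(\bm v,\mbk V_{<S})^2 .
\]
\end{propn}
{\bf Proof.} Start from $\bm v$ and go through the nonempty proper subsets $T$ of $S$ in order of decreasing size. At each, subtract a member of $\mbk V_T$ so as to make the projection onto $\bc T_T$ zero. By (T2) this is possible, and it changes the projection onto $\bc T_U$ only if $U\subseteq T$. Last, subtract the mean. The result $\bm\mu\in\bm v+\mbk V_{<S}$ has $\P_T\bm\mu=\bm0$ for all $T\neq S$, and $\|\P_S\bm\mu\|=\|\P_S\bm v\|\leq\dist(\bm v,\sp(X_0))$.\hfill$\Box$

\vspace{.3cm}This gives the upper bounds in the two cases with $q=1$. In both, $r\leq a$.

For two factors let $s=\lfloor r/4\rfloor$. Fill the blocks $\{1,\ldots,s\}^2$ and $\{2s+1,\ldots,a\}^2$, and the cells $(i,i)$ and $(i,i+1)$ for $s\leq i\leq2s$. The design is connected, so it has full rank, and at most $4sa\leq m$ cells are empty. Let $\phi(i)=\min\{s+1,\max(0,2s+1-i)\}$ and $v_{ij}=\phi(i)$. On $D$, $\phi(i)-\phi(j)$ is 1 in $s+1$ cells and 0 elsewhere. Also, $\bm v$ takes each of the values 0 and $s+1$ at least $s^2$ times. Hence
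\[
\kappa(D)\leq\frac{s+1}{s^2(s+1)^2/2}\leq2s^{-3}.
\]

For the additive model with $f\geq3$, let $L=\lfloor r/12\rfloor$. Give $2L+2$ of the levels the scores $\pm1,\pm2,\pm4,\ldots,\pm2^L$, and give score 0 to the others, which number at least $a/2$. Let $\bm g$ be the sum of the scores of the first three factors. Fill the cells where $g=0$ and one cell where $g=1$. At most $(6L+6)a^{f-1}\leq m$ cells are empty.

Suppose that $\sum\alpha_i(x_i)$ vanishes wherever $g=0$. After shifting constants, $\alpha_i=0$ for $i>3$, and the other $\alpha_i$ vanish at score 0. The cells with scores $(t,-t,0)$, in all orders, show that $\alpha_1,\alpha_2,\alpha_3$ are the same odd function of the score. The cells $(t,t,-2t)$ then show that this function is proportional to the score. The extra cell forces it to be zero, so $D$ has full rank. Let $\bm v$ be the score of the third factor. It is within distance $\|\mbk\bm g\|=1$ of $\sp(X_0)$, and it takes each of the values $\pm2^L$ at least $a^{f-2}/2$ times. Hence $\kappa(D)\leq a^{2-f}4^{-L}$.

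\section{Doubling Chains}\label{chains}
In a layout with $p\geq3$ factors, a \emph{line} in direction $i$ is a set of cells obtained by fixing all factors but the $i$-th. The indicators $\bm1_\ell$ of lines span the model of order $p-1$. If a family of lines is emptied except at chosen crossings, those crossings impose linear equations on the weights of the lines. The equations will be arranged to double a weight repeatedly.

\begin{table}[ht]\begin{center}
\begin{tabular}{|c||r|r|r||l|l|}\hline
$xyz$&$y-z$&$x-z$&$x-y$&Lines through $xyz$&Weight determined\\\hline\hline
100&0&1&1&$10{*}$, ${*}00$&${*}00:\ -\gamma$\\
200&0&2&2&${*}00$, $2{*}0$&$2{*}0:\ +\gamma$\\
102&$-2$&$-1$&1&$10{*}$, $1{*}2$&$1{*}2:\ -\gamma$\\
112&$-1$&$-1$&0&$1{*}2$, ${*}12$&${*}12:\ +\gamma$\\
012&$-1$&$-2$&$-1$&${*}12$, $01{*}$&$01{*}:\ -\gamma$\\
010&1&0&$-1$&$01{*}$, ${*}10$&${*}10:\ +\gamma$\\
210&1&2&1&$2{*}0$, ${*}10$, $21{*}$&$21{*}:\ -2\gamma$\\\hline
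\end{tabular}\end{center}
\caption{One stage. A star marks the free coordinate. The line $10{*}$ has weight $\gamma$, and the weights at each point sum to zero.}\label{stage}
\end{table}

Begin in $\mathbb Z^3$. Stage 0 consists of the seven points in Table \ref{stage}, called \emph{junctions}, and the seven lines
\[
{*}00,\ {*}10,\ {*}12;\qquad 2{*}0,\ 1{*}2;\qquad 10{*},\ 01{*}.
\]
Its \emph{entry} is the line $10{*}$ and its \emph{exit} is the point 210. Stage $s$ is its translate by $s\bm1$, so $21{*}$ is the entry of stage 1. The translates of the seven lines are exactly the lines in direction 1 with $y-z\in\{0,1,-1\}$, in direction 2 with $x-z\in\{2,-1\}$, and in direction 3 with $x-y\in\{1,-1\}$. So the table lists every line, of any stage, through each junction.

For $p>3$, append zeros to these points and lines. Put $\bm b_3=(2,1,0,\ldots,0)$ and $\bm b_i=\bm b_{i-1}+\bm e_i$ for $4\leq i\leq p$, where $\bm e_i$ is a unit vector. Add the $\bm b_i$ as junctions, and add the $p-3$ \emph{links}, the lines through $\bm b_{i-1}$ and $\bm b_i$. The exit is now $\bm b_p$, which lies on the entry of stage 1.

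There are no other incidences. The seven rows of differences in the table are distinct, so a link contains only its own two junctions. Each of the seven original lines of stage $s$ has its last $p-3$ coordinates all equal to $s$. It can therefore contain only original junctions of stage $s$ or the exit of stage $s-1$, and the table settles those cases.

A \emph{chain of length} $L\geq1$ consists of stages $0,\ldots,L-1$, the entry of stage $L$, and one more junction, the \emph{start} $\bm b_p-\bm1$. It has $(p+4)L+1$ lines. The only one through the start is the entry of stage 0. If the weights sum to zero at every junction except the start, then the weight of that entry determines all the others in turn. Let $\gamma_\ell$ be the weights obtained when it is 1. The entry of stage $s$ then has weight $\pm2^s$, which is $(-2)^s$ when $p=3$.

To place chains in the $a^p$ layout, map each integer coordinate to a level of its factor, and extend the lines to all $a$ levels. Call a placement of one or more chains \emph{faithful} if
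\begin{itemize}
\item[(i)] each factor has a \emph{spare} level that no junction uses, and
\item[(ii)] a junction lies on a line only if both belong to the same chain and it did so before placement.
\end{itemize}
Distinct lines and distinct junctions then stay distinct. Empty every cell of these lines that is not a junction, and fill all other cells. For chain $j$ let $\bm g_j=\sum_\ell\gamma_\ell\bm1_\ell$.

\begin{propn}\label{rigid}
In a faithful placement, $\bm g_j$ is 1 at the start of chain $j$ and 0 at every other filled cell. A vector in the model of order $p-1$ that vanishes at all filled cells other than the starts is a linear combination of the $\bm g_j$.
\end{propn}
{\bf Proof.} The first statement follows from (ii) and the choice of weights. Let $\bm g$ be as in the second. By (i), each line $\ell$ of the chains has one cell at the spare level of its free coordinate, and that cell is on no other line of the chains. Let $\delta_\ell$ be the value of $\bm g$ there. Then $\bm g-\sum\delta_\ell\bm1_\ell$ vanishes at every cell with a spare coordinate. It is therefore zero, by \ref{notation}.\ref{reference} with the spare levels as reference. The $\delta_\ell$ sum to zero at all junctions but the starts, so on each chain they are proportional to the $\gamma_\ell$.\hfill$\Box$

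\vspace{.3cm}A long chain can be folded into few levels. Let $n_i$ be the largest power of the $i$-th prime not exceeding $(a-1)/5$, and reduce coordinate $i$ modulo $5n_i$. This leaves a spare level, and it is faithful provided that
\begin{equation}\label{fold}
L+3<5\prod_{j\neq i}n_j\quad\text{for all }i.
\end{equation}
Indeed, suppose that the junction $\bm b+s\bm1$ falls on the line in direction $i$ through $\tilde{\bm b}+\tilde s\bm1$, where $\bm b,\tilde{\bm b}\in\{0,1,2\}^p$. Then $b_j-\tilde b_j\equiv\tilde s-s\pmod{5n_j}$ for $j\neq i$. These differences lie in $[-2,2]$ and agree modulo 5, so they have a common value $d$. The right side of (\ref{fold}) divides $\tilde s-s-d$, whose absolute value is at most $L+3$. So $\tilde s-s=d$, and the incidence was there before folding.

Now let $q\geq2$ and $p=q+1$. Since $r\leq a^q$ and each $n_i$ is of order $a$, there is a constant $c>0$ such that $L=\lfloor cr\rfloor$ satisfies both (\ref{fold}) and $(p+4)L+1\leq r$ for large $r$. Place one chain in the first $p$ factors, with vector $\bm g$. Cross the filled cells other than the start with all levels of the remaining $f-p$ factors, and fill just one cell over the start. This design $D$ has at most $ra^{f-q}=m$ empty cells, and $\|\mbk\bm g\|=1$.

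Let $S=\{1,\ldots,p\}\setminus\{3\}$. Consider the $2^q$ \emph{corners} obtained by giving each factor in $S$ either its spare level or its level on the last entry line. Let $\Delta$ denote the alternating sum over the corners, with factor 3 at its spare level. Then $|\Delta\bm g|=2^L$, because $\bm g$ vanishes at cells with two spare coordinates.

By Proposition \ref{rigid}, a vector of order $q$ that vanishes on $D$ is $\bm g$ times a function $\phi$ of the remaining factors. For a vector of order $q$, $\Delta$ does not depend on those factors. So $\phi$ is constant, and the cell over the start makes it zero. Thus $D$ has full rank.

Let $\bm g^*\in V_S$ be the part of $\bm g$ contributed by lines in direction 3, and let $\bm v=\mbk\bm g^*$. The other lines belong to effects that do not contain $S$, so $\dist(\bm v,\sp(X_0))\leq1$. Next, $|\Delta\bm g^*|=2^L$, while $\Delta$ annihilates $V_{<S}$. Each corner occurs in at least $a^{f-p}$ filled cells: use the last exit for the corner with no spare level, and the spare level of factor 3 for the others. By Cauchy--Schwarz, $\dist(\bm v,\mbk V_{<S})^2\geq a^{f-p}4^L/2^q$. Proposition \ref{near} gives
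\begin{equation}\label{upper}
\kappa(D)\leq2^q\,a^{q+1-f}\,4^{-L}.
\end{equation}
This completes the upper bounds in Proposition \ref{screen}.

\section{Guaranteed Efficiency}\label{guarantee}
In this section $D$ is comprehensive and has at most $m$ empty cells. List the nonempty effects as $S_1,\ldots,S_N$ in order of nondecreasing size. Let $\bc F_0=\sp(\bm1)$ and $\bc F_i=\bc F_{i-1}+\mbk V_{S_i}$. For $S=S_i$ we have $\bc F_{i-1}\subseteq\sp(X_0)$, so
\begin{align*}
\dim\bc F_i-\dim\bc F_{i-1}&=\dim\mbk V_S-\dim(\mbk V_S\cap\bc F_{i-1})\\
&\geq\dim\mbk V_S-\dim(\mbk V_S\cap\sp(X_0))=\dim\bc T_S .
\end{align*}
Both ends sum over $i$ to $\rank(X)-1$. Hence equality holds, and
\begin{equation}\label{aliased}
\mbk V_S\cap\sp(X_0)\subseteq\bc F_{i-1}.
\end{equation}

\begin{propn}\label{triangular}
If $\dist(\bm v,\bc F_{i-1})\leq M_i\|\P_{S_i}\bm v\|$ for all $i$ and all $\bm v\in\mbk V_{S_i}$, then $\kappa(D)\geq\prod_i(1+M_i)^{-2}$.
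\end{propn}
{\bf Proof.} By (T2) the hypothesis extends to all $\bm v\in\bc F_i$. For $\bm\mu\in\sp(X)$ let $d_i=\dist(\bm\mu,\bc F_i)$ and $\epsilon=\max_i\|\P_{S_i}\bm\mu\|$. Applying the hypothesis to the projection of $\bm\mu$ onto $\bc F_i$ gives $d_{i-1}\leq d_i+M_i(d_i+\epsilon)$. So $d_{i-1}+\epsilon\leq(1+M_i)(d_i+\epsilon)$. Since $d_N=0$, it follows that $d_0\leq\epsilon\prod(1+M_i)$.\hfill$\Box$

\vspace{.3cm}The next result explains the scale $r$. However many parameters the model has, only $O(r)$ of them need be found by solving equations.

\begin{propn}\label{singular}
For every hierarchical sublist $\bc J$ of the model, the positive singular values of $\mbk E_{\bc J}$ are at least $\theta=a^{-O(1)}e^{-O(r)}$.
\end{propn}
{\bf Proof.} If $\bc J$ includes the $f$-factor interaction, the columns include those of an identity matrix, and the singular values are at least 1. Otherwise all its effects have order at most $q$. A uniformly random reference cell differs from a given cell in at most $q$ factors with probability at most $2^fa^{q-f}$. So the reference cell in \ref{notation}.\ref{reference} can be chosen to make the set $B$ defined there contain $t\leq2^fr$ empty cells.

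Let $\bm g\in\sp(E_{\bc J})$ and $\bm y=\mbk\bm g$. Split the values of $\bm g$ on $B$ into $\bm y_B$, on filled cells, and $\bm\xi$, on empty cells. Then
\begin{equation}\label{system}
\bm g=\Phi(\bm y_B,\bm\xi),\qquad A\bm\xi=\bm y-\mbk\Phi(\bm y_B,\bm0),
\end{equation}
where $A\bm\xi=\mbk\Phi(\bm0,\bm\xi)$. The matrix $A$ has integer entries, $t$ columns, and rows of length at most $3^f$. The right side of the second equation has length at most $a^{O(1)}\|\bm y\|$. By \ref{notation}.\ref{integer}, that equation has a solution $\tilde{\bm\xi}$ of length at most $a^{O(1)}e^{O(t)}\|\bm y\|$. The coefficients $\bm\beta$ of $\Phi(\bm y_B,\tilde{\bm\xi})$ obey a bound of the same form, and $\mbk E_{\bc J}\bm\beta=\bm y$.\hfill$\Box$

\vspace{.3cm}Let $S=S_i$, $\bm v\in\mbk V_S$, and $\bm w=(\id-\P_{X_0})\bm v$. By Proposition \ref{singular}, $\bm w=X_0\bm\beta_0+X_1\bm\beta_1$ with $\|\bm\beta_1\|\leq\|\bm w\|/\theta$. By (\ref{aliased}), $\bm v-X_1\bm\beta_1\in\bc F_{i-1}$, so $\dist(\bm v,\bc F_{i-1})\leq\|X\|\|\bm w\|/\theta$. Now take $\bm h$ from (T1). It has $\bm h\pr\bm v=\|\bm w\|^2$ and $\theta\|\bm h\|\leq\|X\pr\bm h\|\leq\|X\|\|\bm w\|$. Therefore
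\begin{equation}\label{two three}
\|\P_S\bm v\|\geq\theta\|\bm w\|/\|X\| .
\end{equation}
Since $\|X\|^2\leq(a+1)^f$, we may take $M_i=(a+1)^f/\theta^2$, and then $\kappa(D)\geq a^{-O(1)}e^{-O(r)}$. This proves the lower bound in (c). It also proves that in (b) when $r>a/(64f^3)$.

It remains to remove the power of $a$ when $k\geq f-1$. Let $V_-$ be the model of order $f-1$, the span of the indicators of all lines.

\begin{propn}\label{heavy}
Let $r=m/a$, and suppose that $f=2$ or $r\leq a/(64f^3)$. There is a set $\Lambda$ of $t=O(r)$ lines such that every $\bm y\in\mbk V_-$ can be written as
\[
\bm y=\mbk\Big(\bm g_0+\sum_{\ell\in\Lambda}\gamma_\ell\bm1_\ell\Big),\qquad\bm g_0\in V_-,\qquad\|\bm g_0\|+\sqrt t\,\|\bm\gamma\|\leq M\|\bm y\| .
\]
Here $M\geq1$ is $O(1+r^{3/2})$ if $f=2$ and $e^{O(1+r)}$ otherwise.
\end{propn}
{\bf Proof.} First let $r\leq a/(64f^3)$. Let $\Lambda$ consist of the lines with more than $a/(8f)$ empty cells, so that $t\leq8f^2r\leq a/(8f)$. Call a cell \emph{good} if it is filled and lies on no line of $\Lambda$. A line outside $\Lambda$ has at most $a/(4f)$ cells that are not good.

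Write $\bm y=\mbk\bm g$ with $\bm g\in V_-$, and let $\bm g_0$ be the residual of $\bm g$ after projection onto the indicators of $\Lambda$. It agrees with $\bm y$ on good cells. By \ref{notation}.\ref{anova},
\[
\|\bm g_0\|^2\leq\frac1a\sum_{\ell\notin\Lambda}(\bm1_\ell\pr\bm g_0)^2
\leq\sum_{\ell\notin\Lambda}\Big\{2\sum_{\text{good }x\in\ell}y(x)^2+\frac1{2f}\sum_{x\in\ell}g_0(x)^2\Big\},
\]
where Cauchy--Schwarz was applied separately to the good cells and the others. Each cell is on $f$ lines, so $\|\bm g_0\|^2\leq4f\|\bm y\|^2$. If instead $f=2$ and $r$ is larger, take all $2a=O(r)$ lines for $\Lambda$, and $\bm g_0=\bm0$.

In either case $\bm y-\mbk\bm g_0$ has length $O(\|\bm y\|)$ and lies in the span of the $t$ columns $\mbk\bm1_\ell$, $\ell\in\Lambda$. They form a zero-one matrix with at most $f$ ones in each row. For $f=2$ it is part of the incidence matrix of a bipartite graph, so it is totally unimodular. Choose $\bm\gamma$ by \ref{notation}.\ref{integer}.\hfill$\Box$

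\vspace{.3cm}Under these hypotheses, consider $S=S_i$ and $\bm v\in\mbk V_S$. If $|S|=f$, then $\P_S$ projects onto $\bc F_{i-1}^\perp$, and $M_i=1$.

Next let $S$ omit only factor $j$. Either $X_2$ is absent or $X_2X_2\pr=\id$, so Type III coincides with Type II, and $\P_S\bm v=\bm w=(\id-\P_{X_0})\bm v$. Decompose $\bm w$ by Proposition \ref{heavy}, and put
\[
\bm v_1=\mbk H_S\bm g_0+\sum\{\gamma_\ell\mbk\bm1_\ell:\ \ell\in\Lambda\text{ has direction }j\}.
\]
Then $\bm v_1\in\mbk V_S$ and $\bm w-\bm v_1\in\sp(X_0)$, so $\bm v-\bm v_1\in\bc F_{i-1}$ by (\ref{aliased}). At a cell lying on at most one line of $\Lambda$, the displayed sum is either 0 or the entry of $\bm w-\mbk\bm g_0$. Each line has at most $t$ other cells. Hence
\[
\|\bm v_1\|\leq\|\bm g_0\|+\|\bm w-\mbk\bm g_0\|+\sqrt t\,\|\bm\gamma\|\leq3M\|\bm w\|,
\]
and $M_i=3M$ will do. When $f=2$, the second main effect has $\sp(X_0)=\bc F_1$, so $M_2=1$. Only $M_1$ is then large, and Proposition \ref{triangular} gives the lower bound in (a).

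Finally let $d=f-|S|\geq2$. Write $\bm v=\mbk\bm\eta$ with $\bm\eta\in V_S$, and let $\bm u=H_S\bm\eta$. Then $\dist(\bm v,\bc F_{i-1})\leq\|\bm u\|$, and we may assume $\bm u\neq\bm0$. Fixing the factors outside $S$ divides the layout into $a^d$ slices. On each, $\bm u$ is the same table, of length $a^{-d/2}\|\bm u\|\leq\|\bm u\|/a$. Suppose that $b$ slices contain an empty cell, so that $b\leq m\leq a^d/2$. Let $\bm w$ be zero on those slices and $\bm u\,a^d/(a^d-b)$ on the others. Vectors on $D$ will be identified with their extensions by zero.

We have $X_0\pr\bm w=\bm0$ and $E_S\pr\bm w=E_S\pr\bm u$. On each slice $\bm w-\bm u$ is a multiple of the common table, and the absolute values of the multipliers sum to $2b$. So $\|E_T\pr(\bm w-\bm u)\|$ is at most $2r\|\bm u\|$ for $T\supseteq S$, and it is zero for other $T$.

Take $\bm h$ from (T1). The vector $\bm u$ is an eigenvector of $EE\pr$, and $\bm h\pr\bm u=\bm w\pr\bm u=\|\bm u\|^2$. Expanding the squares, the inequality in (T1) gives
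\begin{equation}\label{close}
\|E\pr(\bm h-\bm u)\|\leq\|E\pr(\bm w-\bm u)\|=O(r)\|\bm u\| .
\end{equation}
If $k=f$, then $E$ includes an identity matrix, so $\|\bm h\|=O(1+r)\|\bm u\|$.

If $k=f-1$, decompose $\bm h$ itself by Proposition \ref{heavy}. The positive singular values of $E$ are at least 1, so (\ref{close}) gives $|\bm h\pr\bm g_0|=O(1+r)\|\bm u\|\|\bm g_0\|$. Each $\bm1_\ell$ is a column of $E$, and $|\bm u\pr\bm1_\ell|\leq a\max|u(x)|\leq\|\bm u\|$, so (\ref{close}) also gives $|\bm h\pr\bm1_\ell|=O(1+r)\|\bm u\|$. Thus
\[
\|\bm h\|^2=\bm h\pr\bm g_0+\sum\gamma_\ell\bm h\pr\bm1_\ell=O(1+r)M\|\bm u\|\|\bm h\|.
\]

In both cases $\|\P_S\bm v\|\geq\bm h\pr\bm v/\|\bm h\|=\|\bm u\|^2/\|\bm h\|$, so $M_i=O(1+r)M$ will do. Proposition \ref{triangular} gives the lower bound in (b), and Proposition \ref{screen} is established.

\section{An Exact Test of a Main Effect}\label{main effect}
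{\bf Proof of Proposition \ref{exact}(a).} Let $L=\lfloor m/(20a^2)\rfloor$. For $c_0$ large, $L\geq1$, $a\geq10L+46$, and $(7L+1)a^2\leq m$. Label the levels of each factor by the residues modulo $a-1$ and one spare level. For every residue $j$, place a chain of length $L$ translated by $j(11,6,1)$.

This placement is faithful. An incidence between a junction and a line requires two congruences modulo $a-1$,
\[
\alpha J+s\equiv d,\qquad\beta J+s\equiv\tilde d .
\]
Here $\alpha\neq\beta$ belong to $\{1,6,11\}$, $J$ is the difference of chain indices, $s$ is the difference of stages, $|s|\leq L+1$, and $|d|,|\tilde d|\leq2$. Then $\beta(s-d)-\alpha(s-\tilde d)$ is a multiple of $a-1$ with absolute value at most $10L+44$, so it is zero. Reducing it modulo 5 gives $d=\tilde d$, and hence $s=d$. As $\alpha$ and $\beta$ are coprime, $J\equiv0$. So the incidence is one of the original ones.

By Proposition \ref{rigid}, the design has full rank and the $\mbk\bm g_j$ are orthonormal. Each chain has $5L$ lines on which C is fixed and $2L+1$ on which it varies. So each level of C has at most $(7L+1)a\leq m/a$ empty cells.

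Now compute the C marginal means of $\bm g_j$. Lines in direction 3 contribute equally to all levels. In Table \ref{stage}, the weights of the other lines sum to $\gamma$ at $z=0$ and to 0 at $z=2$. So, relative to the spare level, the marginal mean is $(-2)^s/a$ at level $j+s$ for $0\leq s<L$, and it is 0 elsewhere. These vectors form a circulant matrix. Its singular values are
\[
\frac1a\Big|\sum_{s<L}(-2\omega)^s\Big|=\frac{|1-(-2\omega)^L|}{a\,|1+2\omega|}\geq\frac{2^L-1}{3a},\qquad\omega^{a-1}=1 .
\]

Take any $\bm\eta\in\sp(E)$, with C marginal means $\bar\eta_z$. Then
\begin{equation}\label{pairs}
\|H_\fC\bm\eta\|^2=a\sum_{\{z,\tilde z\}}(\bar\eta_z-\bar\eta_{\tilde z})^2,
\end{equation}
summed over unordered pairs. So the vector of differences from the spare level has squared length at most $\|H_\fC\bm\eta\|^2/a$. Invert the circulant to obtain $\bm g=\sum\tau_j\bm g_j$ with $H_\fC\bm g=H_\fC\bm\eta$. By (\ref{exactness}),
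\[
\|\P_\fC\mbk\bm\eta\|^2=\|\P_\fC\mbk\bm g\|^2\leq\sum\tau_j^2\leq\frac{9a}{(2^L-1)^2}\|H_\fC\bm\eta\|^2 .
\]
For $c_0$ large this gives $\rho(D)\leq e^{-c_1m/a^2}$.

If $\bm\eta$ is additive, $\sigma^2$ times the Type II ncp is $\dist(\mbk\bm\eta,\mbk V_{\mathrm{AB}})^2$, the SS within lines in direction 3. Each such line contributes at least $1/a$ times the sum of $(\bar\eta_z-\bar\eta_{\tilde z})^2$ over its pairs of filled cells. Any two levels of C are both filled on at least $a^2-2m/a$ lines. Comparison with (\ref{pairs}) gives the factor $1-2m/a^3$.\hfill$\Box$

\vspace{.3cm}\noindent{\bf Proof of Proposition \ref{exact}(b).} Use (\ref{system}) for the whole model, with $t\leq8m/a$. Because $D$ has full rank and $\Phi$ is one-to-one, $A$ has independent columns. Apply the last part of \ref{notation}.\ref{integer} with $j=a-1$. It yields a subspace of $\sp(E)$, of codimension at most $a-2$, on which
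\[
\|\bm g\|\leq a^{O(1)}e^{O(m/a^2)}\|\mbk\bm g\| .
\]
The vectors $\bm g\in\sp(E)$ with $\mbk\bm g\in\bc T_\fC$ form a subspace of dimension $a-1$. So the two subspaces share some $\bm g\neq\bm0$. For it $\|\P_\fC\mbk\bm g\|=\|\mbk\bm g\|$, and $0<\|H_\fC\bm g\|\leq\|\bm g\|$ by (\ref{exactness}). The power of $a$ is absorbed because $m/a^2\geq c_0\log a$.\hfill$\Box$

\section{Illustration}
With three factors, a single chain needs no folding if $a\geq L+4$. Take $a=100$ and $L=14$. The chain has 99 lines, so fewer than 1\% of the cells are empty. Each main effect has its usual 99 df, and each two-factor interaction its usual $99^2$ df. Yet (\ref{upper}) gives $\kappa(D)\leq4^{-13}<1.5\times10^{-8}$, with or without ABC in the model. For a smaller layout, $a=12$ and $L=8$ give $\kappa(D)<10^{-4}$.

In the larger design let $\sigma=10^4$. Let the cell mean be $(-2)^z$ at levels $z=0,\ldots,13$ of C and 0 at all other levels. There are no interactions, and levels 12 and 13 differ by about $1.23\sigma$. The junctions avoid 84 levels of A and 85 levels of B, so $84\times85=7140$ lines in direction 3 are completely filled. They alone make the Type II ncp for C greater than 5390.

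In the model without ABC, the Type III SS for C tests exactly that the C marginal means are equal. The calculation of marginal means in Section \ref{main effect} shows that $H_\fC\bm\eta=100H_\fC\bm g$. So the Type III ncp for C is at most $100^2/\sigma^2=0.0001$, and a 5\% test has power below 0.054. Every other Type III ncp is zero.

Now put ABC back, although it is absent from the means. In (\ref{close}) use the 7140 filled lines as the slices that carry $\bm w$. Then
\[
\frac{\|E\pr(\bm w-\bm u)\|^2}{\|\bm u\|^2}=100\Big(\frac{100}{84}-1\Big)+100\Big(\frac{100}{85}-1\Big)+\Big(\frac{10^4}{7140}-1\Big)<38 .
\]
Hence $\|\bm h\|^2=\|\bm u\|^2+\|\bm h-\bm u\|^2<39\|\bm u\|^2$. As $\|\bm u\|^2/\sigma^2>7500$, the Type III ncp for C now exceeds 190 per replicate. Deleting a null interaction from the model had divided it by more than a million.

\section{Concluding Comments}
In the saturated model with a fixed number of factors, the comprehensive designs with at most $m$ empty cells have screening efficiency bounded away from zero iff $m/a$ stays bounded. With three or more factors, a fixed positive fraction of empty cells permits an efficiency of $\exp\{-\Theta(a^{f-1})\}$ as $a$ grows.

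LaMotte points out that $X_2X_2\pr N_{01}$ could be replaced by any matrix spanning a complement of $\sp(X_0,X_1)$ in $\sp(X)$, and that Type II is one such choice. Properties (T2) and (T3) hold for every choice, and the upper bounds of Proposition \ref{screen} used nothing else. So no other choice improves those worst-case rates. The loss in Proposition \ref{exact} is different. It comes from testing the ANOVA effect exactly, and Type II avoids it.

The designs here are deliberately unfavorable and need many levels. Nothing is claimed about typical patterns of empty cells, and the constants in the exponents have not been matched. For a particular design, $\kappa(D)$ is an eigenvalue that can be computed before any responses are observed.

\appendix
\section{Notation and Background}\label{notation}
\begin{enumerate}
\item A prime denotes transpose, $\sp(A)$ is the column space of $A$, and $\P_A$ is the orthogonal projection onto it. Lengths and distances are Euclidean, and $\|A\|$ is the largest singular value. A list $\bc J$ of effects is \emph{hierarchical} if it is closed under taking subsets, and $E_{\bc J}=(E_T:T\in\bc J)$.

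\item\label{anova} $V_S$ consists of the functions of the factors in $S$. The $H_S$ are pairwise orthogonal projections that sum to $\id$, and $E_TE_T\pr=a^{f-|T|}\sum_{S\subseteq T}H_S$. So $EE\pr$ acts on $\sp(H_S)$, $|S|\leq k$, as a scalar between 1 and $(a+1)^f$. Summing over $|T|=f-1$ gives $a^{-1}\sum_\ell\bm1_\ell\bm1_\ell\pr=\sum_S(f-|S|)H_S$, where $\ell$ ranges over all lines. Hence $\|\bm g\|^2\leq a^{-1}\sum_\ell(\bm1_\ell\pr\bm g)^2$ for $\bm g\in V_-$.

\item\label{reference} Fix a reference cell. Let $x^U$ agree with the cell $x$ on $U$ and with the reference elsewhere. For hierarchical $\bc J$ and $\bm g\in\sp(E_{\bc J})$,
\[
g(x)=\sum_{T\in\bc J}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}g(x^U).
\]
This is M\"obius inversion; the inner sum vanishes for $T\notin\bc J$, since each term of the model then omits a factor of $T$. The right side uses only values on $B=\{x^U:\ x\text{ a cell},\ U\in\bc J\}$. It defines a linear map $\Phi$ from $\Re^B$ onto $\sp(E_{\bc J})$, which is one-to-one because both have dimension $\sum_{T\in\bc J}(a-1)^{|T|}$. Its matrix has integer entries and absolute row sums at most $3^f$. The inner sums are dummy-variable coefficients of the image, each at most $2^f$ times the largest absolute value on $B$.

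\item\label{integer} Let $A$ be an integer matrix with $t$ columns and rows of length at most $R$, where $R\geq1$. Take a nonsingular submatrix of order $\rank(A)$. Its determinant is at least 1 in absolute value. By Cramer's rule and Hadamard's inequality, the entries of its inverse are at most $R^t$ in absolute value. So a consistent system $A\bm\xi=\bm b$ has a solution with $\|\bm\xi\|\leq tR^t\|\bm b\|$. If $A$ is totally unimodular (all minors are 0 or $\pm1$), the bound is $t\|\bm b\|$.

If $A$ has independent columns, then for each $j\geq1$ there is a subspace of codimension less than $j$ on which $\|\bm\xi\|\leq2R^{t/j}\|A\bm\xi\|$. For $j>t$ take $\{\bm0\}$. Otherwise let $s_1\leq\cdots\leq s_t$ be the singular values of the submatrix. Their product is at least 1 and their squares sum to at most $tR^2$. By the arithmetic-geometric mean inequality, $\prod_{i>j}s_i\leq R^te^{j/2}$. So $s_j\geq e^{-1/2}R^{-t/j}$, and the right singular vectors for $s_j,\ldots,s_t$ span the required subspace.

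\item\label{ncp} Responses are independent and normal with variance $\sigma^2$. An $F$-test with ncp $\lambda$ has power at most its level plus $\sqrt{\lambda/2\pi}$, by the total variation bound for a normal shift. The Type III estimable functions depend only on which cells are filled (LaMotte 2017, Section 5). An ncp is the largest ratio of the square of a tested function to the variance of its least-squares estimator. So, with cell sample sizes between $n_{\min}$ and $n_{\max}$, each ncp lies between $n_{\min}$ and $n_{\max}$ times its value for single observations. The screening efficiency then changes by at most the factor $n_{\max}/n_{\min}$.
\end{enumerate}

\section{Bibliography}
\begin{itemize}\setlength{\itemsep}{0cm}\setlength{\itemindent}{-1cm}
\item[] Aksoy, S. G., Chung, F., Tait, M., Tobin, J. (2018). The maximum relaxation time of a random walk. Advances in Applied Mathematics 101: 1-14.
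\item[] Alon, N., Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. Journal of Combinatorial Theory A 79: 133-160.
\item[] Black, M., Maxwell, W. (2021). Effective resistance and capacitance in simplicial complexes and a quantum algorithm. Proceedings of the 32nd International Symposium on Algorithms and Computation.
\item[] De Loera, J. A., Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. Journal of Symbolic Computation 41: 173-181.
\item[] Goodnight, J. H. (1976). The General Linear Models procedure. Proceedings of the First International SAS User's Group. SAS Institute Inc., Cary, NC.
\item[] Kalai, G. (1983). Enumeration of $\mathbb Q$-acyclic simplicial complexes. Israel Journal of Mathematics 45: 337-351.
\item[] LaMotte, L. R. (2017). Deconstructing Type III. arXiv:1708.06483.
\item[] LaMotte, L. R. (2018). A formula for Type III sums of squares. arXiv:1804.00545.
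\item[] LaMotte, L. R. (2024). Essential properties of Type III* methods. arXiv:2402.19029.
\item[] Landau, H. J., Odlyzko, A. M. (1981). Bounds for eigenvalues of certain stochastic matrices. Linear Algebra and its Applications 38: 5-15.
\item[] Langsrud, \O. (2003). ANOVA for unbalanced data: Use Type II instead of Type III sums of squares. Statistics and Computing 13: 163-167.
\item[] Newman, A. (2019). Small simplicial complexes with prescribed torsion in homology. Discrete \& Computational Geometry 62: 433-460.
\item[] SAS Institute Inc. (1978). SAS Technical Report R-101, Tests of hypotheses in fixed-effects linear models. Cary, NC.
\end{itemize}

\end{document}
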